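\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\done}{\hfill\rule{0.4em}{0.4em}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{\bf Asymptotically optimal irrevocable sample selection\\ for periodic data streams with unknown noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor watches $P$ periods of a noisy periodic data stream and must irrevocably collect at most $k$ samples to maximize a monotone submodular utility. The guarantee of Flaspohler, Roy and Girdhar for this task deteriorates with the noise and is at most a $P/k$ fraction of the optimum. We give a deterministic algorithm whose expected utility is at least a $1-1/e-O(\log P/P+\log k/\sqrt{k})$ fraction of the expected offline optimum. Observations are independent, and every phase of the period may have its own arbitrary, unknown distribution. The algorithm has no tuning parameter, evaluates one marginal gain per observation, and stores at most $k$ observations. The constant $1-1/e$ is the best possible. We also prove that every algorithm whose storage of observations does not grow with the period length loses $\Omega(1/P)$ from this constant, even with unlimited computation. For such algorithms, our dependence on the number of periods is therefore optimal up to one logarithmic factor.
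\end{abstract}

\section{Introduction}
An instrument that collects physical samples usually has far more opportunities than containers. A moored ocean sensor, for example, may take millions of readings during a deployment and carry a few hundred bottles. It must decide at each reading whether to fill one, and it cannot undo the decision. The readings follow daily and seasonal cycles, so they do not arrive in the random order that secretary algorithms require.

Flaspohler, Roy and Girdhar \cite{FRG} introduced the \textit{periodic secretary algorithm} for this setting. Consider a stream of length $N$ with period $T$, let $P=\lfloor N/T\rfloor$, and let $\A^*$ be the best set of $k$ observations. For Gaussian utility noise of variance $\sigma_u^2$, their main theorem states that the selected set $\A$ satisfies
\begin{equation}\label{eq:old}
\E[f(\A)]\ge \frac{\min\{k,\,Q(-\lambda/\sigma_u^2)P\}}{k}\Big(1-\frac1e\Big)\Big(f(\A^*)-k\big(\lambda+\sqrt{2\sigma_u^2\ln P}\big)\Big).
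\end{equation}
Here $Q$ is the Gaussian tail and $\lambda$ is a parameter tuned to the noise. The first factor tends to zero when the number of samples per period grows. The last factor is negative once $\sigma_u$ reaches $f(\A^*)/k$, the average worth of an optimal sample. We show that both losses can be removed.

This paper makes three contributions:
\begin{itemize}
\item We introduce the \textit{periodic markdown algorithm}, which adjusts its threshold using only the number of samples collected so far. It needs no model of the noise.
\item We prove that, for every noise distribution and every period length,
\[
\E[f(\A)]\ge\Big(1-\frac1e-O\Big(\frac{\ln P}{P}+\frac{\ln k}{\sqrt k}\Big)\Big)\,\E[f(\A^*)]
\]
(Theorem 1). To our knowledge, a noise-independent ratio approaching $1-1/e$ was previously available only for random arrival order or for known distributions.
\item We prove that a loss of order $1/P$ is unavoidable for algorithms that retain a bounded number of observations (Theorem 2).
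\end{itemize}

\section{Related Work}
For data in random order, the submodular secretary problem was introduced by Bateni et al.\ \cite{BHZ} and Gupta et al.\ \cite{GRST}. Kesselheim and T\"onnis \cite{KT} obtained the ratio $1/e-o(1)$ for large $k$. The closest work to ours is by Abdi et al.\ \cite{Abdi}, who reach $1-1/e-O(\ln k/\sqrt k)$ with a price that rises at each acceptance and decays with time. Adapting a construction of Udwani and Wajc, they also show that $1-1/e$ cannot be exceeded. Their analysis needs every element to have a uniformly random arrival time, whereas the phases of a periodic stream may be ordered adversarially. We obtain the same constant and the same error in $k$ for periodic streams. Like them, we split each marginal gain into a price and a surplus, a standard device for posted prices \cite{FGL}. The new ingredient is the rule that moves the price.

For independent observations with \textit{known} distributions, the problem is a submodular prophet inequality \cite{RS,CL}, and Qiu and Singla \cite{QS} obtain $1-1/e-\epsilon$ for large $k$. Their algorithm first solves a relaxation built from the distributions. We see only $P$ draws from each distribution, and the number of periods we need does not depend on $T$, on $k$, or on the size of the observation space. Balseiro et al.\ \cite{BLM} treat unknown periodic inputs for bounded rewards that add up over time, and allow dependence within a period. Their mirror descent rule has regret $O(\sqrt{TN})$, which is $O(1/\sqrt P)$ per observation.

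A noiseless periodic stream amounts to several passes over a fixed dataset, and decreasing thresholds then approach $1-1/e$ at rate $1/P$ \cite{NF}. Streaming algorithms may try many thresholds and keep the best outcome, which irrevocable sampling forbids. A recent paper \cite{Pass} proves an $\Omega(1/P)$ loss for $P$-pass algorithms with polynomially many queries and at most $k^2/2^{64P}$ bits of memory. Theorem 2 is incomparable with that result. It uses noise and irrevocability, and allows queries only on retained observations, but it permits any fixed buffer size, unlimited queries and unlimited side memory. Its proof hides optimal elements among decoys, as in \cite{FNSZ}, and averages over scales in the manner of hard instances for maximum acyclic subgraph \cite{GMR}.

\section{Technical Background}
Let $\mathcal V$ be the observation space and $f$ a measurable utility on its finite subsets, with $f(\emptyset)=0$. Write $f_A(x)=f(A\cup\{x\})-f(A)$ for the marginal gain and $z^+=\max\{z,0\}$.

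\head{Definition 1.} The utility $f$ is \textit{monotone submodular} if $f_A(x)\ge f_B(x)\ge0$ for all $A\subseteq B$ and all $x$.

\medskip
For such $f$, all finite sets $A,B$ and all $u\ge0$,
\begin{equation}\label{eq:sub}
f(B)\le f(A)+\sum_{x\in B}f_A(x)\le f(A)+u|B|+\sum_{x\in B}(f_A(x)-u)^+ .
\end{equation}

We also use a standard concentration bound. Let $Y$ be the sum of a fixed number of indicators adapted to a filtration. Its \textit{compensator} $y$ is the sum of their conditional means. For $0<\lambda\le1$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives $\E\exp(\pm\lambda(Y-y)-\lambda^2y)\le1$. By Markov's inequality, each of
\begin{equation}\label{eq:conc}
Y\le(1+\lambda)y+\frac{3\ln n}{\lambda},\qquad (1-\lambda)y\le Y+\frac{3\ln n}{\lambda}
\end{equation}
fails with probability at most $n^{-3}$.

\section{Proposed Model}
The observations $x_0,\dots,x_{N-1}$ are independent, and $x_i$ has law $\mathcal D_{i\bmod T}$. The laws $\mathcal D_0,\dots,\mathcal D_{T-1}$ are arbitrary and unknown. The algorithm knows $N$, $T$ and $k$, can evaluate $f$ on observations it has seen, and must sample or reject each observation on arrival. Let $\A^*$ be the best set of at most $k$ observations in the entire stream, and let
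\[
\OPT=\E[f(\A^*)].
\]
We assume only that $0<\OPT<\infty$. Gaussian noise around a periodic signal is a special case. In \cite{FRG} the first period is the noiseless signal itself; we cover that convention after Theorem 1.

\section{Proposed Sampling Algorithm}
Group the periods into \textit{rounds} of $\lceil P/\sqrt k\rceil$ periods each, and let $L$ be the length of a round. Number the complete rounds $0,1,\dots,n$. They are independent and identically distributed, and
\begin{equation}\label{eq:n}
\tfrac12\min\{P,\sqrt k\}-2\le n\le\sqrt k,\qquad N<(n+2)L .
\end{equation}
In each round after round $0$, the algorithm aims to collect
\[
b=\Big\lfloor\frac{k-17n\ln n}{n+2}\Big\rfloor
\]
samples. We assume that $n$ exceeds a sufficiently large absolute constant, so that in particular $b\ge k/(2n)\ge n/2$. For smaller $n$, Theorem 1 holds trivially and the algorithm may return $\emptyset$.

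\begin{algorithm}[t]
\caption{Periodic markdown algorithm}\label{alg}
\begin{algorithmic}[1]
\State $Z\gets b$ empty slots, each of weight $0$
\For{each $x$ in round $0$}
  \If{$f_Z(x)>2\cdot(\text{smallest weight in }Z)$}
    \State give $x$ the weight $f_Z(x)$, then let it replace a lightest entry of $Z$
  \EndIf
\EndFor
\State $W\gets$ total weight in $Z$; discard $Z$
\State $\A\gets\emptyset$;\ \ $\tau\gets16W/b$;\ \ $\delta\gets1/n$;\ \ $\ell^*\gets0$
\For{$j=1,\dots,n$}
  \For{each $x$ in round $j$}
    \State $\theta\gets(1-\delta)\tau$ if $|\A|<jb$, and $\theta\gets\tau$ otherwise
    \If{$f_\A(x)>\theta$ and $|\A|<k$} $\A\gets\A\cup\{x\}$
    \EndIf
  \EndFor
  \State $\ell\gets jb-|\A|$
  \If{$\ell\le0$} $\delta\gets1/n$;\ \ $\ell^*\gets0$ \Comment{reset}
  \ElsIf{$\ell\ge\ell^*+b$} $\tau\gets(1-\delta)\tau$;\ \ $\delta\gets\min\{2\delta,1/2\}$;\ \ $\ell^*\gets\ell$ \Comment{markdown}
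  \EndIf
\EndFor
\State \Return $\A$
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} collects nothing in round $0$. It uses that round to find the rough scale of the utility, by the swapping rule of \cite{CK}. Afterwards it maintains a \textit{full price} $\tau$, and it offers the \textit{discounted price} $(1-\delta)\tau$ whenever it is behind schedule. If the lag $\ell$ grows by $b$ despite the discount, a \textit{markdown} makes the discounted price the new full price and doubles the discount. Once the lag is cleared, a \textit{reset} returns the discount to $1/n$.

Doubling lets the price fall a long way while the lag stays logarithmic. The discount may overshoot, but each overshoot is at most twice the preceding markdown. The full price never rises, so these errors telescope.

\section{Theoretical Algorithm Performance}
We bound the utility in three steps. Lemma 1 reduces the problem to keeping pace with the schedule. Lemma 2 shows that the algorithm is unlikely to run out of capacity. Lemma 3 bounds the cost of deviating from the schedule. Theorem 1 then combines them.

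Let $\tau_j$ and $\delta_j$ be the values in force during round $j$, and let $p_j=(1-\delta_j)\tau_j$. Let $\A_j$ be the sample set after round $j$, and put $a_j=|\A_j|-|\A_{j-1}|$ and $\ell_j=jb-|\A_j|$. Let $u_j$ be the largest threshold used in round $j$, where the threshold counts as $\infty$ once $|\A|=k$. For the analysis only, define
\[
\mu=\frac{\OPT}{k},\qquad \bar z=\min\{z,\mu\},\qquad G_j=\OPT-\E[f(\A_j)],\qquad \Delta_j=\frac{k}{n+2}\,\bar u_j-a_j\bar p_j .
\]

\head{Lemma 1.} For $1\le j\le n$,
\[
\Big(1+\frac1{n+2}\Big)G_j\le G_{j-1}+\E[\Delta_j].
\]

\head{Proof of Lemma 1.} For a fixed finite set $A$ and $u\in[0,\infty]$, define the surplus of one round by
\[
\Gamma(A,u)=\sum_{t=0}^{L-1}\int(f_A(x)-u)^+\,d\mathcal D_{t\bmod T}(x).
\]
Each summand is nonincreasing in $A$ and in $u$. We have
\begin{equation}\label{eq:dual}
\OPT-f(A)\le k\bar u+(n+2)\,\Gamma(A,u).
\end{equation}
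For $u\ge\mu$ this holds because $k\bar u=\OPT$. For $u<\mu$, apply \eqref{eq:sub} with $B=\A^*$, extend the last sum to the whole stream, and take expectations using $N<(n+2)L$. Since \eqref{eq:dual} holds for every pair $(A,u)$, it holds for every realization of $(\A_j,u_j)$.

Suppose $x$ arrives in round $j$ when the sample set is $A$ and the threshold is $\theta$. The utility increases by $(f_A(x)-\theta)^+$, plus $\theta$ if $x$ is sampled. The latter terms sum to at least $a_j\bar p_j$ over the round. For the former terms, $x$ is independent of $(A,\theta)$, so in expectation we may replace each term by its integral over the law of $x$. As $A\subseteq\A_j$ and $\theta\le u_j$, these integrals sum to at least $\Gamma(\A_j,u_j)$. Hence
\[
G_{j-1}-G_j\ge\E[a_j\bar p_j+\Gamma(\A_j,u_j)]\ge\frac{G_j}{n+2}-\E[\Delta_j],
\]
where the last step uses \eqref{eq:dual}.\done

\head{Lemma 2.} The initial price satisfies $\E[\tau_1]\le32n\mu$. Moreover, with probability at least $1-3/n$,
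\begin{equation}\label{eq:good}
|\A_j|\le(j+2)b+16n\ln n<k\qquad\text{for all }j\le n.
\end{equation}

The reason is that a markdown certifies that little more than $b$ observations per round exceed the new full price. By submodularity, this remains true for the rest of the stream. The proof is in the Appendix.

\head{Lemma 3.} There is an absolute constant $C_0$ such that, whenever \eqref{eq:good} holds,
\[
\sum_{j=i}^n\Delta_j\le C_0\,b\mu\big(\ln n+\ln(1+\tau_1/\mu)\big)\qquad\text{for all }1\le i\le n.
\]

Lemma 3 is a deterministic property of the price rule. It is also proved in the Appendix.

\head{Theorem 1.} There is an absolute constant $C$ such that, for all $P,k\ge2$, every period length $T$, all laws $\mathcal D_0,\dots,\mathcal D_{T-1}$ and every monotone submodular $f$, the periodic markdown algorithm selects a set $\A$ of at most $k$ samples with
\[
\E[f(\A)]\ge\left(1-\frac1e-C\Big(\frac{\ln P}{P}+\frac{\ln k}{\sqrt k}\Big)\right)\E[f(\A^*)].
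\]

\head{Proof.} Let $\beta=(n+2)/(n+3)$. Iterating Lemma 1 from $G_0=\OPT$ gives
\[
G_n\le\beta^n\,\OPT+\E\sum_{j=1}^n\beta^{\,n-j+1}\Delta_j .
\]
The weights $\beta^{n-j+1}$ increase with $j$ and are at most $1$. The weighted sum is therefore a nonnegative combination of the suffix sums $\sum_{j\ge i}\Delta_j$, with total coefficient at most $1$. Lemma 3 bounds these sums when \eqref{eq:good} holds. In all cases they are at most $nk\mu/(n+2)\le\OPT$. By Lemma 2, Jensen's inequality and $b\mu\le\OPT/n$,
\[
\frac{G_n}{\OPT}\le e^{-n/(n+3)}+\frac{C_0(\ln n+\ln(1+32n))}{n}+\frac3n=\frac1e+O\Big(\frac{\ln n}{n}\Big).
\]
The theorem follows from \eqref{eq:n}.\done

\medskip
If the first period is noiseless, as in \cite{FRG}, we skip it and run the algorithm on the rest. The analysis in \cite{FRG} takes each later marginal gain to have mean equal to the marginal gain at the same phase of the first period. Under that assumption, Jensen's inequality bounds the surplus of the first period by $\Gamma(A,u)$. Then \eqref{eq:dual} and Lemma 1 hold with $n+3$ in place of $n+2$, even when $\A^*$ may use the first period. This change only decreases $\Delta_j$, so Theorem 1 also holds in the setting of \eqref{eq:old}.

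\section{Limits on Performance}
The constant $1-1/e$ cannot be improved, even for identically distributed observations with a known law. The construction in \cite{Abdi} carries over to this case, and the Appendix records the short argument. In this section we show that the loss in $P$ is also nearly optimal for algorithms with limited storage.

An algorithm has \textit{buffer size} $M$ if it retains at most $M$ past observations, including all its samples, and evaluates $f$ only on subsets of these and the current observation. It cannot recover an observation it has dropped. Its randomness, running time and other memory are unrestricted. Algorithm \ref{alg} has buffer size $k$.

Fix $P$. In this section $o(1)$ refers to $k\to\infty$, uniformly in $M$. Take a complete binary tree of depth $D=10^4P^4$, and call its leaves \textit{stages}, ordered from left to right. A period consists of one \textit{block} for each stage, in this order. The block of stage $s$ has $T_s$ observations, each uniform on a finite set of \textit{labels} belonging to that stage. Every label is either \textit{genuine} or a \textit{decoy}. Every pair of labels $x,y$, with $x$ in an earlier stage than $y$, has a sign $\chi(x,y)\in\{-1,+1\}$. A positive sign will mean that the two labels are slightly more redundant.

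Let $\kappa=\lfloor k/2^D\rfloor\ge2$. For a node $v$, let $K=K_v$ be $\kappa$ times the number of leaves below $v$. Fix a smooth nonincreasing function $\zeta$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. For an internal node $v$ and a set $R$ of labels, let $R_0$ and $R_1$ be the parts of $R$ below the left and right child. With $r=|R_0|+|R_1|$ and a constant $\varepsilon>0$, define
\begin{align*}
\Theta_v(R)&=\frac1{K^2}\Big(\sum_{x\in R_0,\,y\in R_1}\chi(x,y)-\frac{|R_0|^2-|R_1|^2}{2}\Big),\\
\psi_v(R)&=1+\varepsilon\big(\zeta(r/K)(\Theta_v(R)+5)-5\big),\\
U_v(R)&=(1-1/K)^r\,\psi_v(R),\qquad\qquad g(R)=1-\avg_v U_v(R).
\end{align*}
The average picks a uniform depth in $\{0,\dots,D-1\}$ and then a uniform node of that depth. Note that $|\Theta_v|\le r^2/(2K^2)$, and hence $|\psi_v-1|\le5\varepsilon$.

The next three lemmas show that the optimum can be made equal to $1$ while the algorithm sees only $g$, and that $g$ is small on its output. They are proved in the Appendix.

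\head{Lemma 4.} There is an absolute constant $\varepsilon\in(0,1/100]$ such that, for every choice of signs and genuine labels, some monotone submodular $f$ with $f(\emptyset)=0$ and $f\le1$ has the following properties.
\begin{itemize}
\item[(i)] $f(A)=1$ if $A$ contains $\kappa$ genuine labels of every stage.
\item[(ii)] $f(A)=g(A)$ if $A$ has no genuine label. The same holds if $A$ has exactly one genuine label $o$, provided that $\chi(x,o)=+1$ and $\chi(o,y)=-1$ for all $x,y\in A$ for which these signs are defined.
\end{itemize}

Call a set of observations \textit{penalized} if $\chi(x,y)=+1$ for all its members $x,y$ such that $x$ belongs to an earlier stage than $y$ and arrived before $y$.

\head{Lemma 5.} For every $M$ there are block lengths, label sets, and a random choice of signs and genuine labels with the following property. For every algorithm with buffer size $M$, run on the function $f$ of Lemma 4, with probability $1-o(1)$ we have $f(\A^*)=1$, $f(\A)=g(\A)$, and $\A$ is penalized.

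\head{Lemma 6.} Every penalized set $A$ of at most $k$ observations from $P$ periods satisfies
\[
g(A)\le1-\frac1e-\frac{\varepsilon}{8eP}+o(1).
\]

\head{Theorem 2.} There is an absolute constant $c>0$ with the following property. For every $P\ge1$, every $k$ sufficiently large in terms of $P$, and every $M$, there is a periodic stream with $P$ periods on which every algorithm with buffer size $M$ has
\[
\E[f(\A)]<\Big(1-\frac1e-\frac cP\Big)\E[f(\A^*)]
\]
for some monotone submodular $f$.

\head{Proof.} Draw $f$ as in Lemma 5. Averaged over $f$, the expected optimum is $1-o(1)$. By Lemma 6 and $f\le1$, the expected utility of the algorithm is at most $1-1/e-\varepsilon/(8eP)+o(1)$. With $c=\varepsilon/(10e)$ and $k$ large, the claimed inequality holds on average over $f$, and hence for some $f$.\done

\section{Discussion and Conclusion}
Periodicity can replace both random arrival order and knowledge of the distributions. To come within $\epsilon$ of the optimal ratio $1-1/e$, it suffices to have $O(\epsilon^{-1}\ln(1/\epsilon))$ periods and capacity $O(\epsilon^{-2}\ln^2(1/\epsilon))$, whatever the noise and the period length. With a bounded buffer, $\Omega(1/\epsilon)$ periods are necessary.

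Our guarantee is asymptotic. We have not optimized its constant or run experiments, and it gives no useful number for a deployment of only a few periods. When the noise is negligible and $k$ is small compared with $P$, the expression in \eqref{eq:old} can exceed ours by our error term. Two questions remain open. One is whether the factor $\ln P$ between Theorems 1 and 2 can be removed. The other is whether algorithms that store whole periods, as the algorithm of \cite{FRG} does, can converge faster than $1/P$.

\begin{thebibliography}{99}
\bibitem{FRG} G. Flaspohler, N. Roy, and Y. Girdhar, ``Near-optimal irrevocable sample selection for periodic data streams with applications to marine robotics,'' arXiv:1711.10945, 2017.
\bibitem{BHZ} M. Bateni, M. Hajiaghayi, and M. Zadimoghaddam, ``Submodular secretary problem and extensions,'' \textit{ACM Trans. Algorithms}, 2013.
\bibitem{GRST} A. Gupta, A. Roth, G. Schoenebeck, and K. Talwar, ``Constrained non-monotone submodular maximization: Offline and secretary algorithms,'' arXiv:1003.1517, 2010.
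\bibitem{KT} T. Kesselheim and A. T\"onnis, ``Submodular secretary problems: Cardinality, matching, and linear constraints,'' arXiv:1607.08805, 2016.
\bibitem{Abdi} H. Abdi, K. Banihashem, M. Hajiaghayi, S. Kintali, and D. Mittal, ``Optimal submodular secretary and beyond,'' arXiv:2611.17292, 2026.
\bibitem{FGL} M. Feldman, N. Gravin, and B. Lucier, ``Combinatorial auctions via posted prices,'' \textit{SODA}, 2015.
\bibitem{RS} A. Rubinstein and S. Singla, ``Combinatorial prophet inequalities,'' arXiv:1611.00665, 2016.
\bibitem{CL} C. Chekuri and V. Livanos, ``On submodular prophet inequalities and correlation gap,'' arXiv:2107.03662, 2021.
\bibitem{QS} F. Qiu and S. Singla, ``Submodular dominance and applications,'' arXiv:2207.04957, 2022.
\bibitem{BLM} S. Balseiro, H. Lu, and V. Mirrokni, ``The best of many worlds: Dual mirror descent for online allocation problems,'' arXiv:2011.10124, 2020.
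\bibitem{NF} A. Norouzi-Fard, J. Tarnawski, S. Mitrovi\'c, A. Zandieh, A. Mousavifar, and O. Svensson, ``Beyond $1/2$-approximation for submodular maximization on massive data streams,'' arXiv:1808.01842, 2018.
\bibitem{Pass} ``Optimal streaming submodular maximization over matroids and knapsacks,'' arXiv:2612.11684, 2026, Theorem 1.3.
\bibitem{FNSZ} M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen, ``The one-way communication complexity of submodular maximization with applications to streaming and robustness,'' \textit{STOC}, 2020.
\bibitem{GMR} V. Guruswami, R. Manokaran, and P. Raghavendra, ``Beating the random ordering is hard: Inapproximability of maximum acyclic subgraph,'' \textit{FOCS}, 2008.
\bibitem{CK} A. Chakrabarti and S. Kale, ``Submodular maximization meets streaming: Matchings, matroids, and more,'' \textit{Math. Programming}, 2015.
\end{thebibliography}

\section{Appendix}

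\head{Proof of Lemma 2.} \textit{The initial price.} Each weight in the final $Z$ is a marginal gain with respect to a set containing all older members of the final $Z$. Hence $W\le f(Z)\le f(\A^*)$, and $\E[\tau_1]\le16\,\OPT/b\le32n\mu$.

Each swap raises the total weight by at least the weight it removes, so the removed weights sum to at most $W$. The set $Z'$ of all observations ever inserted therefore has $f(Z')\le2W$. The smallest weight never decreases and ends at most $W/b$, so $f_{Z'}(x)\le2W/b$ for every $x$ in round $0$. By \eqref{eq:sub}, any set of at most $b$ observations from round $0$ has utility at most $4W$.

Call a sample in round $j$ \textit{discounted} if it is taken while $|\A|<jb$, and \textit{full-price} otherwise. We now bound the number of full-price samples.

\textit{Before the first markdown.} Fix $j\ge1$. We claim that, except with probability $e^{-b/8}$, round $j$ has fewer than $b$ samples taken at threshold $\tau_1$. We may assume $L\ge b$. Generate rounds $0$ and $j$ by drawing two independent observations for each position and tossing a fair coin to decide which goes to round $0$. A \textit{chain} is a sequence $y_1,\dots,y_b$ taken from $b$ different pairs. Its \textit{strength} is $\min_i f_{\{y_1,\dots,y_{i-1}\}}(y_i)$.

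Before tossing the coins, fix a chain of maximum strength $\sigma$. By Hoeffding's inequality, at least $b/4$ of its members go to round $0$, except with probability $e^{-b/8}$. By submodularity these members have utility at least $\sigma b/4$, so $\sigma\le16W/b=\tau_1$. On the other hand, $b$ samples taken in round $j$ at threshold $\tau_1$ would form a chain of strength greater than $\tau_1$. This proves the claim.

\textit{After a markdown.} For each window of $m$ consecutive rounds among $1,\dots,n$, apply the first inequality of \eqref{eq:conc} to the number of full-price samples, with $\lambda=1/n$. Apply the second to the number of all samples, with $\lambda=1/(m+1)$. These inequalities and the preceding claim hold for all windows and rounds, except with probability $2/n+ne^{-b/8}\le3/n$. Assume that they all hold.

Let $q(A,u)=\sum_{t<L}\mathcal D_{t\bmod T}\{x:f_A(x)>u\}$. Each summand is nonincreasing in $A$. Suppose round $j$ ends in a markdown. Let $i<j$ be the last round that ended in a reset or a markdown, with $i=0$ if there is none, and let $m=j-i$. Rounds $i+1,\dots,j$ all end with positive lag, so their threshold is always $p_j=\tau_{j+1}$. Together they contain $mb-(\ell_j-\ell_i)\le(m-1)b$ samples, and the compensator of this number is at least $m\,q(\A_j,\tau_{j+1})$. Thus
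\[
q(\A_j,\tau_{j+1})\le\frac{m+1}{m^2}\big((m-1)b+3(m+1)\ln n\big)\le b+12\ln n .
\]
The full price stays at $\tau_{j+1}$ until the next markdown, and the sample set only grows. So in every round after the first markdown, the number of full-price samples has compensator at most $b+12\ln n$.

\textit{The total count.} Split any window of $m\le n$ rounds at the first markdown, and use the two bounds on the two parts. For $n\ge12$, the number of full-price samples in the window is at most
\[
(1+1/n)\,m\,(b+12\ln n)+3n\ln n\le(m+1)b+16n\ln n .
\]
Given $j$, let $i$ be the round of the last discounted sample in $\A_j$, with $i=1$ if there is none. At most $ib$ samples were taken up to and including that one. All later members of $\A_j$ are full-price samples from rounds $i,\dots,j$. Hence $|\A_j|\le(j+2)b+16n\ln n$, which is less than $k$ by the choice of $b$.\done

\head{Proof of Lemma 3.} By \eqref{eq:good} the capacity is never reached. So $u_j\le\tau_j$ for all $j$, and $u_j=p_j$ unless round $j$ ends in a reset.

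\textit{Variation of the price.} We first show that
\begin{equation}\label{eq:reset}
\sum_{j\text{ ending in a reset}}(\bar\tau_j-\bar p_j)\le10\mu .
\end{equation}
A term is at most $\delta_j\tau_j$. It vanishes unless $p_j<\mu$, which implies $\tau_j<2\mu$. The terms with $\delta_j=1/n$ therefore sum to at most $2\mu$. For any other nonzero term, a markdown has occurred since the previous reset, or since the start. Let the latest one end round $i$. Then $\tau_j=\tau_{i+1}$, $\delta_j\le2\delta_i$ and $\tau_i\le2\tau_j<4\mu$, so the term is at most $2\delta_i\tau_i=2(\tau_i-\tau_{i+1})$. Different resets are charged to different markdowns. Since $\tau$ is nonincreasing, the markdowns with $\tau_i<4\mu$ lower it by at most $4\mu$ in total. This proves \eqref{eq:reset}.

The sequence $\bar p_j$ lies in $[0,\mu]$. It increases only after a reset, and then by at most $\bar\tau_j-\bar p_j$. Its total variation is therefore at most $21\mu$.

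\textit{Size of the lag.} Let $J$ be the last round with $\tau_J>\mu/n$, with $J=0$ if there is none. The lag grows by at most $b$ per round. So $\ell_j<\ell^*+2b$, where $\ell^*$ is the value in force during round $j$, and each markdown raises $\ell^*$ by less than $2b$. For $1\le j\le J$, consider the markdowns before round $j$ that follow the most recent reset. At most $\log_2n$ of them have $\delta<1/2$. Each of the others halves $\tau$, so there are at most $\log_2(n\tau_1/\mu)$ of those. In the other direction, \eqref{eq:good} and $n\le2b$ give $-\ell_j\le2b+32b\ln n$. Hence $|\ell_j|\le\Lambda$ for $0\le j\le J$, where
\[
\Lambda=O\big(b\,(\ln n+\ln(1+\tau_1/\mu))\big).
\]

\textit{Summation.} We have $k/(n+2)-b\le18\ln n$. Replacing $k/(n+2)$ by $b$ in $\Delta_j$ thus changes any suffix sum by at most $18n\mu\ln n\le36b\mu\ln n$. After this replacement, the rounds $j>J$ contribute at most $n\cdot b\mu/n=b\mu$. For $i\le J$, the identity $b-a_j=\ell_j-\ell_{j-1}$ gives
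\[
\sum_{j=i}^J(b\bar u_j-a_j\bar p_j)=b\sum_{j=i}^J(\bar u_j-\bar p_j)+\bar p_J\ell_J-\bar p_i\ell_{i-1}+\sum_{j=i}^{J-1}\ell_j(\bar p_j-\bar p_{j+1})\le10b\mu+23\mu\Lambda .
\]
Adding the three contributions proves the lemma.\done

\head{Proof of Lemma 4.} Fix an internal node $v$, drop the subscript, and consider only labels below $v$. Put $\rho=1-1/K$ and $\partial_y\varphi(R)=\varphi(R\cup\{y\})-\varphi(R)$. Introduce a formal left label $o_0$ whose signs are all $-1$, and a formal right label $o_1$ whose signs are all $+1$. For a set $R$ of decoys and $a\in\{0,1\}$, define
\[
F_a=-K\,\partial_{o_a}U=\rho^r\big(\psi-(K-1)\,\partial_{o_a}\psi\big),\qquad w=U-\tfrac12(F_0+F_1).
\]
Directly from the definition, $\partial_{o_1}\Theta=-\partial_{o_0}\Theta=(r+\frac12)/K^2$. Therefore
\[
w=\varepsilon(K-1)\rho^r\Big(\zeta\big(\tfrac{r+1}{K}\big)-\zeta\big(\tfrac rK\big)\Big)(\Theta+5)\le0,
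\]
because $|\Theta|\le9/2$ for $r\le3K$, and the difference of $\zeta$ vanishes for larger $r$.

For $r\le3K+3$ and $0\le i\le3$, the differences of $\Theta$ of order $i$ are $O(K^{-i})$, whatever the signs. The same holds for $\zeta(r/K)$, which is zero for $r\ge3K$. By the product rule, the differences of $\psi-1$ of order $i\le3$ are $O(\varepsilon K^{-i})$ everywhere. So if $\varepsilon$ is a small absolute constant, then for every $\lambda\in[0,2]$ we can write $F_a+\lambda w=\rho^r\varphi$, where $|\varphi-1|$, $K|\partial_y\varphi|$ and $K^2|\partial_y\partial_{y'}\varphi|$ are at most $1/5$ for all distinct decoys $y,y'\notin R$. It follows that
\begin{align*}
\partial_y(\rho^r\varphi)&=\rho^r\big(\rho\,\partial_y\varphi-\varphi/K\big)\le0,\\
\partial_y\partial_{y'}(\rho^r\varphi)&=\rho^r\Big(\frac{\varphi}{K^2}-\frac\rho K(\partial_y\varphi+\partial_{y'}\varphi)+\rho^2\,\partial_y\partial_{y'}\varphi\Big)\ge0 .
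\end{align*}
Thus $F_a+\lambda w$ is nonnegative, nonincreasing and supermodular for every $\lambda\in[0,2]$.

Let $m=K/2\ge2$. Define
\[
h_a(R,i)=\Big(1-\frac im\Big)\Big(F_a(R)+\Big(1+\frac{i}{m-1}\Big)w(R)\Big)\quad\text{for }0\le i<m,
\]
and $h_a(R,i)=0$ for $i\ge m$. For each $i$, this function of $R$ is nonnegative, nonincreasing and supermodular. For $i<m$,
\[
h_a(R,i)-h_a(R,i+1)=\frac1m\Big(F_a(R)+\frac{2i}{m-1}\,w(R)\Big).
\]
This decrement is nonnegative and nonincreasing in $R$. It is also nonincreasing in $i$, since $w\le0$, and it is zero for $i\ge m$.

Given a set $A$, let $R$ be its decoys, and let $i_0,i_1$ count its genuine labels below the two children. By the preceding paragraph, $H_v(A)=\frac12(h_0(R,i_0)+h_1(R,i_1))$ is nonnegative, nonincreasing and supermodular. Set $f=1-\avg_vH_v$, which is monotone submodular and at most $1$.

If $i_0,i_1\ge m$, then $H_v=0$, which gives (i). If $i_0=i_1=0$, then $H_v=U(R)$; in particular $f(\emptyset)=0$. If $i_a=1$ and $i_{1-a}=0$, then $H_v=U(R)-F_a(R)/K=U(R\cup\{o_a\})$. This gives (ii).\done

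\head{Proof of Lemma 5.} We may assume $M\ge1$. Choose the parameters from the last stage to the first. For stage $s$, first take $\pi_s\in(0,1)$ small and then $T_s\ge2\kappa$ large, so that with $\gamma_s=2\kappa/T_s$,
\begin{equation}\label{eq:par}
\pi_sMP\sum_{s'>s}T_{s'}\le\frac{2^{-D}}k,\qquad P(1+2\kappa)M\gamma_s\pi_s^{-M}\le\frac{2^{-D}}k .
\end{equation}
Make the label sets so large that a label repeats in the stream with probability at most $1/k$. Condition on a stream of distinct labels and on the algorithm's coins.

Make each label $x$ of stage $s$ genuine independently with probability $\gamma_s$. If $x$ is genuine, all signs $\chi(x,y)$ are $-1$. Otherwise each is $-1$ independently with probability $\pi_s$. By Chernoff's bound, the first period contains $\kappa$ genuine labels of every stage, except with probability $2^De^{-\kappa/4}$. In that case $f(\A^*)=1$.

Now run the algorithm with its queries answered by $g$, which depends on the signs alone. We exclude two events.

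The first event is that some $y$ arrives while the buffer holds a decoy $x$ of an earlier stage with $\chi(x,y)=-1$. The run before $y$ arrives does not depend on the signs involving $y$. By a union bound and \eqref{eq:par}, this event has probability at most $1/k$.

The second event is that, in some block, a genuine label from that block is in the buffer when another genuine label of the block arrives or when the block ends. Fix a block of stage $s$, and condition on the statuses and mutual signs of all earlier arrivals. This fixes the buffer $Z$ at the start of the block. Condition further on the signs between $Z$ and the labels of the block. Labels of the same stage have no signs, so the run through the block is now determined.

Under this conditioning the labels of the block are genuine independently. By Bayes' rule, each is genuine with probability at most
\[
\frac{\gamma_s}{\gamma_s+(1-\gamma_s)\pi_s^M}\le\gamma_s\pi_s^{-M},
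\]
and these conditional probabilities have expected sum $T_s\gamma_s=2\kappa$. The second event thus occurs in this block with probability at most $(1+2\kappa)M\gamma_s\pi_s^{-M}$. By \eqref{eq:par}, its total probability is at most $1/k$.

Suppose neither event occurs. Then each query contains at most one genuine label $o$, and $o$ is from the current block. All labels of earlier stages in that query are decoys that were in the buffer when $o$ arrived, so their signs with $o$ are $+1$. By Lemma 4(ii), $f$ and $g$ agree on every query, and the run with $f$ is identical. Samples stay in the buffer, so $\A$ has no genuine label and is penalized.\done

\head{Proof of Lemma 6.} For each node $v$, let $z_v\in\mathbb R_{\ge0}^P$ list, period by period, the number of members of $A$ below $v$, divided by $K_v$. Let $t_v=\|z_v\|_1$. The left and right children of an internal node have vectors $z_v+d_v$ and $z_v-d_v$ for some $d_v$ with $\|d_v\|_1\le t_v$.

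\textit{Siblings are similar on average.} The potential $\Phi(z)=\sum_je^{-z_j}$ takes values in $[0,P]$. Its mean over the two children of $v$ exceeds its value at $v$ by
\[
\sum_je^{-z_{v,j}}(\cosh d_{v,j}-1)\ge\frac{e^{-t_v}\|d_v\|_1^2}{2P}.
\]
Summing over the depths gives $\avg_ve^{-t_v}\|d_v\|_1^2\le2P^2/D$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sib}
\avg_ve^{-t_v}\|d_v\|_1\le\frac{\sqrt2}{100P}.
\end{equation}

\textit{Similar siblings incur a penalty.} Fix $v$ and drop the subscript. Let $B(y,y')=\sum_{i\le j}y_iy'_j-\sum_{i>j}y_iy'_j$. Then $B(z,z)=\|z\|_2^2\ge t^2/P$ and $|B(y,y')|\le\|y\|_1\|y'\|_1$. A left observation from period $i$ arrives before a right observation from period $j$ whenever $i\le j$. Since $A$ is penalized,
\[
\Theta(A)\ge\frac14B(z+d,z-d)-\frac t2\sum_jd_j\ge\frac{t^2}{4P}-\frac54\,t\,\|d\|_1 .
\]
Let $\eta=\varepsilon/(4P)$. The function $e^{-t}(1+\eta t^2)$ is convex, and its tangent at $t=1$ is
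\[
\mathcal L(t)=e^{-1}\big(1+\eta-(1-\eta)(t-1)\big).
\]
For $t\le2$ we have $\psi=1+\varepsilon\Theta$, and therefore
\begin{equation}\label{eq:tan}
e^{-t}\psi(A)\ge\mathcal L(t)-3\varepsilon e^{-t}\|d\|_1 .
\end{equation}
Inequality \eqref{eq:tan} also holds for $t>2$. Indeed, $\mathcal L(t)\le2\eta/e<e^{-3}(1-5\varepsilon)$ on $[2,3]$, and $\mathcal L(t)<0$ for $t\ge3$.

Finally, $(1-1/K)^{Kt}=e^{-t}+O(1/K)$ uniformly in $t\ge0$, and $\avg_vt_v=|A|/(2^D\kappa)\le1+o(1)$. Averaging \eqref{eq:tan} and using \eqref{eq:sib} gives
\[
1-g(A)\ge\frac1e+\frac{\varepsilon}{4eP}-\frac{3\sqrt2\,\varepsilon}{100P}-o(1)\ge\frac1e+\frac{\varepsilon}{8eP}-o(1),
\]
as claimed.\done

\head{Optimality of $1-1/e$.} This is the construction of Udwani and Wajc as used in \cite{Abdi}, written for independent draws. Fix $P$ and $k$, let $N=PT\to\infty$, and put $m=\lceil N^{1+1/(2k)}\rceil$. Each observation is uniform on $\{1,\dots,m\}\times\{1,\dots,k\}$. For independent uniform $\omega_1,\dots,\omega_m\in\{1,\dots,k\}$, let $f(A)$ be the probability that $\omega_a=i$ for some $(a,i)\in A$. This function is monotone submodular.

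For any algorithm, the probability that the first coordinate of some sample recurs later in the stream is at most $kN/m\to0$. A set of at most $k$ observations with distinct first coordinates has utility at most $1-(1-1/k)^k$.

On the other hand, the counts of the different observations among the first $\mathrm{Poisson}(N/2)$ draws are independent, and these draws fit in the stream with probability $1-o(1)$. The probability that no $a$ appears among them with all $k$ second coordinates is at most $\exp(-m(1-e^{-N/(2mk)})^k)\to0$. Hence $\OPT\to1$, and no algorithm guarantees a ratio above $1-(1-1/k)^k$, which tends to $1-1/e$.\done

\end{document}
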